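# Heisenberg-limited Hamiltonian learning by local isolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The couplings of a many-body system can be inferred from its dynamics. Huang, Tong, Fang and Su showed that each coefficient of a low-intersection $N$-qubit Hamiltonian can be learned to error $\epsilon$, with failure probability $\delta$, in total evolution time $\mathcal O(\epsilon^{-1}\log\delta^{-1})$. Their algorithm needs only single-qubit Clifford gates and tolerates state preparation and measurement error. We give a short proof of this theorem, including its bounds on experiments, gates and classical computation. Averaging over the products of a constant number of uniformly random Pauli strings leaves each term, with constant probability, intact and free of its neighbors. Its coefficient is then the precession frequency of a known operator. The proof uses no graph coloring, no reconstruction of cluster spectra and no infinite commutator series. The evolution time comes out linear in the interaction degree and independent of the locality. We also include a short proof of the matching lower bound.

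## 1 Introduction

Sensing a field, calibrating a device and characterizing a material all require estimating a Hamiltonian $H$ from the evolution $e^{-iHt}$. Repeating short experiments gives precision $\epsilon$ after a total evolution time of order $\epsilon^{-2}$. For one qubit, long coherent evolution lowers this to the Heisenberg limit $\epsilon^{-1}$ [2, 3]. In an interacting system, the neighbors of a term usually destroy its signal well before time $\epsilon^{-1}$.

Huang, Tong, Fang and Su [1] overcame this obstacle by reshaping $H$ with Pauli pulses. They color a graph of interacting clusters, decouple the clusters of one color, and make each cluster diagonal in every Pauli basis in turn. Energy gaps are measured along a spanning tree of a hypercube, and a Hadamard transform gives the coefficients. Their best gate count needs a second coloring, and their error analysis sums a series of nested commutators.

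Later arguments simplify parts of this construction but give up some of its guarantees. Hu et al. [4] reshape $H$ into a single term. Abbas et al. [5], whose method is closest to ours, do so with about $\log M$ random Pauli strings for a Hamiltonian with $M$ terms, following Valiant and Vazirani [6]. Both treat one term at a time, so their evolution time grows at least linearly with $M$. Bootstrapping [7, 8] avoids this growth but uses multi-qubit control. Recent protocols avoid fast pulses through non-Clifford single-qubit control, analyzed by prethermalization [9] or high-order perturbation theory [10].

In this paper we recover the full theorem of [1] from two observations. First, a term only has to be isolated from the terms that overlap it. A constant number of random strings therefore suffices, and the same strings isolate many terms at once. This one step replaces the decoupling, the diagonalization and both colorings. Second, the pulse sequence only has to act correctly on one operator for each isolated term. That can be checked by applying the fundamental theorem of calculus three times. Beyond elementary facts, the only result we quote is Bernstein's inequality.

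## 2 Main results

Let
$$H=\sum_{a=1}^M\lambda_aE_a,\qquad \lambda_a\in[-1,1],$$
where the *terms* $E_a$ are known, distinct, non-identity Pauli strings on $N$ qubits. Each term acts on at most $k$ qubits and overlaps at most $d$ terms, itself included. In particular $M\le dN$. The low-intersection Hamiltonians of [1] are those with $k,d=\mathcal O(1)$.

A *single-qubit Clifford experiment* starts from $|0^N\rangle$, alternates layers of single-qubit Clifford gates with forward evolutions under $H$, and measures in the computational basis. Different runs are independent. The state preparation and measurement (SPAM) error is at most $\eta$ if, for every circuit, the outcome distribution is within total variation distance $\eta$ of the noiseless one.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$, and suppose the SPAM error is at most $1/8$. A nonadaptive algorithm using single-qubit Clifford experiments returns estimates with*
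$$\Pr\big[|\hat\lambda_a-\lambda_a|\le\epsilon\big]\ge1-\delta\qquad\text{for every }a.$$
*With absolute implied constants, it uses*

1. *total evolution time $\mathcal O(d\,\epsilon^{-1}\log\delta^{-1})$;*
2. *$\mathcal O(d\log(\epsilon^{-1})\log(\epsilon^{-1}\delta^{-1}))$ experiments;*
3. *$\mathcal O(d^{7/2}\epsilon^{-3/2}\log\delta^{-1})$ layers, each of at most $N$ single-qubit Clifford gates;*
4. *$\mathcal O(kdM)$ operations of classical post-processing per experiment.*

For $k,d=\mathcal O(1)$, this gives Theorem 1 of [1] and its detailed versions in Appendices C and E there. The factor $d$ in the evolution time replaces a factor of at least $k6^kd^2$ in their bound, and the gate count loses a factor $\mathrm{polylog}(\epsilon^{-1})$. Taking $\delta/M$ in place of $\delta$ makes all estimates accurate simultaneously. The value $1/8$ is chosen for convenience: Appendix C.3 covers every fixed error below the threshold $1/\sqrt8$ stated in [1].

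The dependence on $\epsilon$ and $\delta$ is optimal.

**Theorem 2** ([1]). *Let $\epsilon,\delta,\eta\in(0,1)$. Allow adaptive experiments with arbitrary ancillas, unitary controls and measurements, but suppose the state is completely depolarized with probability $\eta$ before each measurement. An algorithm that meets the accuracy guarantee of Theorem 1 for all $\lambda\in[-1,1]^M$, within total evolution time $T$, satisfies*
$$T\ge\frac{\ln(1/(2\delta))}{2\epsilon\ln(1/\eta)}.$$

## 3 Proof ideas

This section is an outline. Appendices A–D prove Theorem 1, and Appendix E proves Theorem 2.

### 3.1 Learning a single term

Under $H=\lambda Z$, the operator $X+iY$ evolves into $e^{2i\lambda t}(X+iY)$. Measuring $X$ and $Y$ reveals this phase. Knowing it to constant accuracy at $t=1,2,4,\dots$ determines $\lambda$, one binary digit at a time [2, 3].

The same works for any Pauli string $E$. If $P$ is a single-qubit Pauli operator anticommuting with $E$, then $A=P+EP$ takes the place of $X+iY$. Terms that do not overlap $E$ have no effect on $A$.

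### 3.2 Isolating many terms at once

For a Pauli string $R$, the average $\frac12(H+RHR)$ keeps exactly the terms that commute with $R$. As an example, take
$$H=\sum_{\alpha=1}^5J_\alpha Z_\alpha Z_{\alpha+1}+\sum_{\alpha=1}^6h_\alpha X_\alpha .$$
Averaging with $ZZZZZZ$ and then $XXIIXX$ leaves $J_1Z_1Z_2+J_3Z_3Z_4+J_5Z_5Z_6$. These three coefficients can be measured together.

Such strings need not be designed. Under $m$ uniformly random strings, each term survives with probability $2^{-m}$, and survival is pairwise independent. For $2^m\approx2d$, a surviving term has lost all its neighbors with probability at least $1/2$. The learner can compute which terms are isolated and measure just those.

### 3.3 Controlling the pulse error

We implement the average by running through the $2^m$ products of the strings, forward and then backward. This is a standard symmetric decoupling cycle [11]. In the frame rotating at frequency $2\lambda$, the averaged generator annihilates $A$. The first-order change in $A$ therefore vanishes, and by symmetry so does the second. What remains is an integral of triple commutators with a local operator, whose size does not depend on $N$.

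### 3.4 Proving the lower bound

With noisy measurements, the transcript distributions for two nearby Hamiltonians both dominate $e^{-\mathcal O(\epsilon T)}$ times one common distribution. Under that distribution, the answer is wrong for one of the two Hamiltonians at least half the time. The single-experiment estimate is the one in [1]. We only replace its induction over a learning tree.

## 4 Outlook

Theorem 1 does not require $d$ to be constant. For all-to-all two-body interactions it gives evolution time $\mathcal O(N\epsilon^{-1}\log\delta^{-1})$, where [1] obtained $\mathcal O(N^2\epsilon^{-1}\log\delta^{-1})$. Is the linear dependence on $d$ necessary for single-qubit Clifford experiments?

As in [1], our pulses are separated by times of order $\sqrt\epsilon$. Other forms of control allow much slower operation [8, 9, 10]. It would be useful to have equally elementary proofs in those settings.

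## A Preliminaries

We write $\|\cdot\|$ for the operator norm. The argument $\arg z$ lies in $(-\pi,\pi]$, with $\arg0=0$.

For each term, fix a single-qubit Pauli operator $P_a$ that anticommutes with $E_a$, and set
$$Q_a=-iE_aP_a,\qquad A_a=P_a+iQ_a=(I+E_a)P_a .$$
Such pairs $P_a,Q_a$ also appear in [4, 8, 12]. Up to sign, $Q_a$ is a Pauli string with the same support as $E_a$, and it anticommutes with $P_a$. Since $E_aA_a=A_a=-A_aE_a$, we have
$$[E_a,A_a]=2A_a. \tag{1}$$

We use Bernstein's inequality [13, Section 2.8] in the following form. If $S$ is a sum of independent real random variables, each within $b$ of its mean, and $\operatorname{Var}S\le v$, then for $u>0$,
$$\Pr[|S-\mathbb ES|\ge u]\le2\exp\Big(-\frac{u^2}{2v+2bu/3}\Big). \tag{2}$$

## B Reshaping with a few random Pauli strings

Let $m=\lceil\log_2(2d)\rceil$ and $K=2^m$, so that $2d\le K<4d$. Draw $R_1,\dots,R_m$ independently and uniformly from $\{I,X,Y,Z\}^{\otimes N}$.

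**Definition 3** (Isolated term). A term *survives* if it commutes with every $R_j$. It is *isolated* if it survives and no other term overlapping it survives.

Distinct isolated terms thus have disjoint supports. The next lemma is a local form of the isolation lemma of [5]. The pairwise independence behind it also underlies Pauli hashing [14].

**Lemma 4** (Local isolation). *Each term $E_a$ is isolated with probability $p_a\ge1/(8d)$.*

*Proof.* A uniform Pauli string $R$ commutes with any fixed non-identity string with probability $1/2$. Define the sign $\chi_a$ by $RE_aR=\chi_aE_a$. For $b\ne a$, none of $E_a$, $E_b$, $E_aE_b$ is a multiple of the identity. Hence $\chi_a$, $\chi_b$ and $\chi_a\chi_b$ all have mean zero, so $\chi_a$ and $\chi_b$ are independent uniform signs.

It follows that $E_a$ survives with probability $1/K$, and both terms survive with probability $1/K^2$. A union bound over the other terms overlapping $E_a$ gives
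$$p_a\ge\frac1K-\frac{d-1}{K^2}\ge\frac1{2K}\ge\frac1{8d}.\qquad\square$$

Let $G_1,\dots,G_K$ list the products $R_1^{x_1}\cdots R_m^{x_m}$ for $x\in\{0,1\}^m$, with phases dropped and repetitions kept. Append the reversed list by setting $G_{2K+1-\ell}=G_\ell$. Averaging over this list is the composition of the maps $B\mapsto\frac12(B+R_jBR_j)$. Therefore
$$\widetilde H:=\frac1{2K}\sum_{\ell=1}^{2K}G_\ell HG_\ell=\sum_{b:\,E_b\text{ survives}}\lambda_bE_b. \tag{3}$$
One *cycle* of duration $\tau$ is the unitary
$$W=\prod_{\ell=1}^{2K}G_\ell\,e^{-iH\tau/(2K)}\,G_\ell .$$

## C Learning the isolated terms

### C.1 Running one experiment

We need one property of the cycle, which is proved in Appendix D.

**Lemma 5** (Precession of an isolated term). *If $E_a$ is isolated and $t=r\tau$ for a positive integer $r$, then*
$$\big\|(W^\dagger)^rA_aW^r-e^{2i\lambda_at}A_a\big\|\le128\,(dt)^3/r^2 .$$

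**Algorithm 1** (One experiment of duration $t\ge1$).

1. Draw fresh strings $R_1,\dots,R_m$ and find the isolated terms.
2. For every isolated $E_a$, put the qubit on which $P_a$ acts in the $+1$ eigenstate of $P_a$.
3. Apply $W^r$, where $r=\lceil32(dt)^{3/2}\rceil$ and $\tau=t/r$.
4. Toss a fair coin. On heads, measure $P_a$ for every isolated $E_a$, and let $\xi_a$ be the outcome. On tails, measure $Q_a$ for every isolated $E_a$, and let $\xi_a$ be $i$ times the outcome. For all other terms, set $\xi_a=0$.

Because isolated terms have disjoint supports, steps 2 and 4 each need one layer of single-qubit Clifford gates. Each outcome is a signed parity of at most $k$ measured bits. The experiment has $\mathcal O(Kr)=\mathcal O(d^{5/2}t^{3/2})$ layers.

**Lemma 6** (Mean signal). *If the SPAM error is at most $\eta\le1/8$, then*
$$\Big|\frac2{p_a}\mathbb E\,\xi_a-e^{2i\lambda_at}\Big|\le\frac18+\sqrt8\,\eta<\frac12 .$$

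*Proof.* Condition on strings $R_1,\dots,R_m$ that isolate $E_a$. The ideal state $|\psi\rangle$ after step 2 satisfies $P_a|\psi\rangle=|\psi\rangle$. Anticommutation gives $\langle\psi|Q_a|\psi\rangle=0$, so $\langle\psi|A_a|\psi\rangle=1$.

Without noise, the conditional mean of $2\xi_a$ is $\langle\psi|(W^\dagger)^rA_aW^r|\psi\rangle$. By Lemma 5, this is within $128/32^2=1/8$ of $e^{2i\lambda_at}$. SPAM error moves its real and imaginary parts by at most $2\eta$ each. Now average over the isolating strings, and recall that $\xi_a=0$ for all other strings. $\square$

### C.2 Estimating all coefficients

The decoding is robust phase estimation [2, 3], with the angular margin $\pi/3$ of [15]. A related high-confidence version appears in [16].

**Algorithm 2** (Learning $H$). Let $J=\lceil\log_2\epsilon^{-1}\rceil$. For $j=0,\dots,J$, run Algorithm 1 with $t=2^j$ a total of
$$n_j=\big\lceil600\,d\,\big(J-j+\ln(8/\delta)\big)\big\rceil$$
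times. Then treat each $a$ separately, using the same data. Let $S_j$ be the sum of $\xi_a$ over the runs of duration $2^j$, and compute
$$x_{-1}=0,\qquad x_j=x_{j-1}+2^{-j}\arg\big(S_je^{-i2^jx_{j-1}}\big),\qquad\hat\lambda_a=x_J/2 . \tag{4}$$

*Proof of Theorem 1.* Fix $a$, and write $p=p_a$ and $\omega=2\lambda_a$.

*Sampling.* The real and imaginary parts of $\xi_a$ lie in $[-1,1]$, and each has second moment $p/2$. Apply (2) to both parts of $S_j$, with $b=2$, $v=n_jp/2$ and $u=n_jp/8$. By Lemma 4, the probability that either deviates from its mean by $u$ or more is at most
$$4e^{-n_jp/75}\le4e^{-n_j/(600d)}\le\tfrac12\,\delta\,e^{-(J-j)}.$$
These bounds sum to less than $\delta$. So with probability at least $1-\delta$, Lemma 6 gives, for all $j$,
$$\Big|\frac{2S_j}{n_jp}-e^{i2^j\omega}\Big|\le\frac12+\frac{\sqrt2}4<\sin\frac\pi3 .$$
On this event, $S_j$ is a positive multiple of $e^{i(2^j\omega+\phi_j)}$ with $|\phi_j|<\pi/3$.

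*Decoding.* Suppose $2^j|\omega-x_{j-1}|<2\pi/3$. This holds for $j=0$ because $|\omega|\le2$. Then $2^j(\omega-x_{j-1})+\phi_j$ lies in $(-\pi,\pi)$, so it equals the argument in (4). Hence $x_j=\omega+2^{-j}\phi_j$, which gives the hypothesis for $j+1$. By induction,
$$|\hat\lambda_a-\lambda_a|<2^{-J}\pi/6<\epsilon .$$

*Cost.* For $c\in\{1,3/2\}$, substituting $h=J-j$ gives
$$\sum_{j=0}^Jn_j2^{cj}\le\mathcal O(d\,2^{cJ})\sum_{h\ge0}\big(h+\ln(8/\delta)\big)2^{-ch}=\mathcal O(d\,\epsilon^{-c}\log\delta^{-1}).$$
The case $c=1$ is item 1. The case $c=3/2$, multiplied by $\mathcal O(d^{5/2})$, is item 3. Item 2 is the sum of the $n_j$. In each run, deciding whether a term survives takes $\mathcal O(km)$ operations, deciding whether it is isolated takes $\mathcal O(d)$, and computing $\xi_a$ takes $\mathcal O(k)$. Together with (4), this gives item 4. $\square$

### C.3 Allowing other SPAM conventions

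*Any fixed $\eta<1/\sqrt8$.* Choose $\theta\in(0,\pi/2)$ and $\gamma>0$ with $\sqrt8\,\eta+2\gamma<\sin\theta$. Enlarge $r$ and $n_j$ by constant factors so that the pulse error and the sampling error are each at most $\gamma$. Then $|\phi_j|<\theta$. Replace $2^j$ throughout by $t_j=\kappa^j/2$, where $\kappa=\pi/\theta-1>1$, and stop at the first $t_J\ge1/\epsilon$. The induction now uses the hypothesis $t_j|\omega-x_{j-1}|<\pi-\theta=\kappa\theta$. The times still grow geometrically, so the costs change only by factors depending on $\eta$.

*Error bounded outcome by outcome.* Appendix G of [1] describes a noisy measurement by requiring each POVM element to be within $\eta$ of the ideal one in trace norm. In that model, insert a uniformly random Pauli layer before readout and undo its bit flips classically. The rule for computing $\xi_a$ uses only the part of this layer on the support of $E_a$. Averaging over the rest makes the other qubits maximally mixed, so the measured state has operator norm at most $2^{k-N}$. Summing over the $2^N$ outcomes, readout noise moves the mean of each $\pm1$ outcome by at most $2^k\eta$. For constant $k$, the bound $1/2$ in Lemma 6 thus persists at a small constant noise level.

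## D Deviation from ideal precession

*Proof of Lemma 5.* Write $A=A_a$ and $\lambda=\lambda_a$. Divide $[0,\tau]$ into $2K$ equal intervals, and set $H(s)=G_\ell HG_\ell$ on the $\ell$-th one. Let $W_s$ be the evolution generated by $H(s)$, so that $W_\tau=W$. Define maps on operators by
$$\Psi_s(B)=e^{-2i\lambda s}\,W_s^\dagger BW_s,\qquad L_sB=i[H(s),B]-2i\lambda B .$$
Each $\Psi_s$ preserves the operator norm, and differentiation gives
$$\Psi_s(B)=B+\int_0^s\Psi_u(L_uB)\,du .$$
Applying this identity three times, with all variables in $[0,\tau]$, yields
$$\Psi_\tau(A)-A=\int L_{s_1}A+\iint_{s_2<s_1}L_{s_2}L_{s_1}A+\iiint_{s_3<s_2<s_1}\Psi_{s_3}(L_{s_3}L_{s_2}L_{s_1}A). \tag{5}$$

Let $\Lambda=\int_0^\tau L_s\,ds$. Since $E_a$ is isolated, every other term of $\widetilde H$ commutes with $A$. By (1) and (3), the first integral in (5) is
$$\Lambda A=i\tau\big([\widetilde H,A]-2\lambda A\big)=0 .$$

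Since $L_{\tau-s}=L_s$ almost everywhere, the substitution $(s_1,s_2)\mapsto(\tau-s_1,\tau-s_2)$ preserves the second integrand. It also exchanges the regions $s_2<s_1$ and $s_2>s_1$. The second integral is therefore half the integral over the whole square, namely $\frac12\Lambda^2A=0$.

For the third integral, note that $H(s)$ has the same terms as $H$, with coefficients $\pm\lambda_b$. A Pauli string supported within a union of $j\ge1$ term supports overlaps at most $jd$ terms. So $L_s$ maps it to a combination of strings, each supported within a union of $j+1$ term supports, whose coefficients have absolute sum at most $2jd+2\le4jd$. Up to phases, $A$ is a sum of two strings with $j=1$. Hence
$$\|L_{s_3}L_{s_2}L_{s_1}A\|\le2\cdot4d\cdot8d\cdot12d=768\,d^3 .$$
The region of integration has volume $\tau^3/6$, so $\|\Psi_\tau(A)-A\|\le128(d\tau)^3$. Finally, telescoping gives
$$\|\Psi_\tau^r(A)-A\|\le\sum_{n=0}^{r-1}\big\|\Psi_\tau^n\big(\Psi_\tau(A)-A\big)\big\|\le128\,r(d\tau)^3=128\,(dt)^3/r^2 .$$
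As $\Psi_\tau^r(A)=e^{-2i\lambda t}(W^\dagger)^rAW^r$, this is the claim. $\square$

## E Lower bound on the total evolution time

### E.1 Model

We use the model of [1]. An experiment prepares a pure state, possibly with ancillas, and interleaves known unitaries with evolutions $e^{-iHs_1},e^{-iHs_2},\dots$. Its duration is $t=\sum_\ell|s_\ell|$. With probability $\eta$ the final state is replaced by the maximally mixed state, and then a POVM with discrete outcomes is measured.

Each experiment may depend on earlier outcomes, and coin tosses count as experiments of duration zero. The algorithm halts almost surely, and its durations sum to at most $T$.

### E.2 Proof of Theorem 2

Fix $\epsilon'\in(\epsilon,1]$ and let $H_\pm=\pm\epsilon'E_1$. Consider one experiment of duration $t$, with outcome distributions $p_\pm$. Since $\|e^{-iH_+s}-e^{-iH_-s}\|\le2\epsilon'|s|$, the two final state vectors differ by at most $2\epsilon't$ in norm. Their trace distance is thus at most $x=\min(2\epsilon't,1)$, and depolarization multiplies it by $1-\eta$. By the weighted AM–GM inequality,
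$$\sum_o\min\big(p_+(o),p_-(o)\big)\ge(1-x)+x\eta\ge\eta^x\ge\eta^{2\epsilon't}.$$
Normalizing this minimum gives a probability distribution $q$ with $p_\pm\ge\eta^{2\epsilon't}q$.

Now simulate the algorithm, answering each experiment with a sample from its $q$. Multiply the inequalities along a transcript. Every finite transcript, finished or not, is then at least $\eta^{2\epsilon'T}$ times as likely under either Hamiltonian as in the simulation. Applying this to unfinished transcripts of increasing length shows that the simulation halts almost surely.

In the simulation, one of the events $\hat\lambda_1\le0$ and $\hat\lambda_1\ge0$ has probability at least $1/2$. The first is a failure for $H_+$, and the second is a failure for $H_-$. Hence $\delta\ge\frac12\eta^{2\epsilon'T}$. Letting $\epsilon'\downarrow\epsilon$ and taking logarithms proves the theorem. $\square$
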